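# A Polynomial-Time Algorithm for Deciding Equivalence of Directed Cyclic Graphs as Time Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed cyclic graph is usually explained as shorthand for a time series in which each variable responds to the past of its parents. We ask which static distributions such time series can produce, with no assumption on the form of the responses. Following Fisher's time-averaging argument for linear systems, we call a distribution an *equilibrium law* of the graph if, to any accuracy, the histories of some such time series split into summaries with that distribution and residuals independent of the summaries. We give necessary and sufficient conditions, checkable in $O(n^4)$ time, for two directed graphs on $n$ vertices to have the same strictly positive discrete equilibrium laws. This relation is strictly finer than Markov equivalence, yet it is preserved when a cycle is reversed. We also determine exactly the graphs for which every such distribution satisfying the Global Directed Markov Condition is an equilibrium law. The standard four-variable feedback graph is not among them.

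## 1. INTRODUCTION

A distribution satisfies the Markov condition of an acyclic graph exactly when it can be generated by drawing each variable in turn from its parents. Markov equivalent acyclic graphs are therefore indistinguishable as descriptions of a process.

Spirtes (1995) extended the Markov condition to cyclic graphs, and Richardson (1996) characterized the resulting equivalence relation (see also Claassen and Mooij 2023). Spirtes regarded a cyclic graph as a compact description of a process indexed by time, and asked which processes arrive at such equilibria. Richardson proposed his theorem as a basis for relating cyclic graphs to time series. Two questions arise. When do two cyclic graphs, read as time series, generate the same distributions? And when does the Markov condition describe these distributions completely?

Earlier work addresses neighboring questions. Fisher (1970) obtained simultaneous equations as limits of time averages. Pearl and Dechter (1996), Neal (2000), Bongers *et al.* (2021) and Ferradini *et al.* (2025) studied the independencies satisfied by solutions of cyclic equations. Niemiro and Rajkowski (2023) studied independencies among trajectories, and Lauritzen and Richardson (2002) gave a dynamic interpretation of chain graphs. Equality of the distributions generated by cyclic graphs has been studied mainly for linear equations (Ghassami *et al.* 2020; Johnson and Semnani 2025).

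We answer both questions for all directed graphs, using a nonparametric form of Fisher's construction for discrete variables. Theorem 1 characterizes equivalence, and Theorem 2 says when the Markov condition is complete. Full proofs are in the Appendix.

## 2. TIME SERIES MODELS

Let $G$ be a directed graph on a set $V$ of $n$ vertices. Cycles of length two are allowed, but self-loops are not. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents. A *component* is a strongly connected component. We write $\mathrm{An}(D)$ for the ancestors of $D$, including $D$, and call $A$ *ancestral* if $\mathrm{An}(A)=A$. The *moral graph* of an ancestral set $A$ joins two vertices if they lie in $\mathrm{fa}(v)$ for some $v\in A$.

Each variable takes values in a finite nonempty set $\mathcal X_v$. The models below consist of strictly positive distributions, over all choices of these sets. Distances between distributions are in total variation.

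### 2.1 THE GLOBAL DIRECTED MARKOV CONDITION

Let $\mathcal M(G)$ be the set of positive distributions in which every d-separation of $G$ is a conditional independence. The moralization criterion for d-separation holds in cyclic graphs (Spirtes 1995). With the Hammersley–Clifford theorem (Lauritzen 1996, Theorem 3.9), it gives the following.

**(HC)** A positive $P$ lies in $\mathcal M(G)$ if and only if its margin on each ancestral set $A$ is a product of functions on complete sets of the moral graph of $A$.

### 2.2 EQUILIBRIUM LAWS

**Definition:** Time Series on $G$

A *time series on* $G$ is an array of finite-valued random variables $T_v^t$, for $v\in V$ and $1\le t\le N$. Given all earlier entries, the entries at time $t$ are independent, and the law of $T_v^t$ depends only on the earlier entries of $\mathrm{fa}(v)$. The *history* of $v$ is $T_v=(T_v^1,\dots,T_v^N)$.

**Definition:** Reading, Equilibrium Law

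A *reading* assigns to each vertex an injective map $T_v\mapsto(X_v,R_v)$, where $X_v\in\mathcal X_v$ is the *summary* and $R_v$ is the *residual*.

A positive distribution $P$ is an *equilibrium law* of $G$ if for every $\delta>0$ there are a time series on $G$, a reading and a distribution $Q$ such that the law of $(X,R)$ is within $\delta$ of $P\otimes Q$. We write $\mathcal E(G)$ for the set of equilibrium laws. Graphs $G$ and $H$ on $V$ are *dynamically equivalent* if $\mathcal E(G)=\mathcal E(H)$.

It suffices to define a reading on histories that can occur, since any other history can be placed whole in the residual. A vertex may emit its summary last, so $X_v$ can be regarded as the state in which $v$ comes to rest.

The motivating example is real-valued. Take a stable Gaussian autoregression $T^t=BT^{t-1}+\varepsilon^t$. Let $X_v$ be $\sqrt N$ times the time average of $T_v$, and let $R_v$ be the deviations from that average. As $N$ grows, $X$ tends in law to the solution of $X=BX+\varepsilon$ and becomes independent of $R$. Our definition keeps this independence and drops linearity. It also covers the case where $X_v$ is the entire history.

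Some condition on the residual is needed. Without one, the vertices of a component could exchange arbitrary messages and then discard them, and d-separation would fail. With this condition, d-separation is sound and complete.

**Proposition 1.** $\mathcal E(G)\subseteq\mathcal M(G)$, and every d-connection in $G$ is a conditional dependence in some equilibrium law. Hence dynamically equivalent graphs are Markov equivalent.

## 3. DYNAMIC EQUIVALENCE FOR DIRECTED GRAPHS

### 3.1 BLOCKS

In an acyclic graph $\mathcal E(G)=\mathcal M(G)$, since the vertices can emit their values in turn. Dynamic equivalence is then given by the theorem of Verma and Pearl (1990) and Frydenberg (1990). Inside a cyclic component, it turns out not to matter which vertex owns which family. This suggests the following structure.

**Definition:** Block, Boundary, Input

Let $D\subseteq V$ be nonempty, and let a list of subsets of $V$, called *faces*, be given. A set $C\subseteq D$ is *connected* if any two of its vertices are joined by a sequence in $C$ whose consecutive members share a face. The set $D$ with its faces is a *block* if every face meets $D$, the faces cover $D$, and $D$ is connected.

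The *boundary* $\partial C$ consists of the vertices outside $C$ that lie in a face meeting $C$. The *inputs* of the block are the members of $I=\partial D$.

**Definition:** Block System

A *block system* is a partition of $V$ into blocks that can be ordered so that the inputs of each block lie in earlier blocks. The block system of $G$ has the components as blocks. The faces of a component are the families of its vertices.

### 3.2 LINKED SETS

**Definition:** Linked Set

A set $W$ is *linked* if, for some block $D$, it meets $D$ and is contained in a face of $D$.

Dynamically equivalent graphs have the same linked sets (Lemmas 1 and 3). A pair is linked exactly when it is really or virtually adjacent in Richardson's sense. In an acyclic graph, the linked sets are those on which the characteristic imset of Studený *et al.* (2010) equals one.

With cycles, larger linked sets carry information that d-separation misses. The cycle $1\to2\to3\to1$ is Markov equivalent to a complete acyclic graph. But $\{1,2,3\}$ is linked only in the latter, so the two are not dynamically equivalent.

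### 3.3 THE ORIENTATION OF CYCLES

Reverse a directed cycle by handing the family of each of its vertices to the predecessor of that vertex on the cycle. The block system does not change, so by Lemma 1 neither does $\mathcal E(G)$. Richardson showed that conditional independence cannot orient a cycle. It follows that no other feature of an equilibrium law can do so.

### 3.4 FREE BLOCKS

Start with the cycle $1\to2\to3\to4\to1$, and add either $0\to1$ or $4\to0\leftarrow1$. The two resulting graphs are dynamically equivalent, although $0$ is a cause of the loop in one and an effect in the other. Now consider:

- $G$: the cycle $1\to2\to3\to1$, with $0\to1$ and $0\to2$;
- $H$: the edges $0\rightleftarrows1$, $0\to2$, $1\to2$, $2\to3$ and $3\to0$.

These graphs have the same d-separations, the same linked sets and the same maximal families. They are not dynamically equivalent. The next definitions account for both examples.

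**Definition:** Obstruction, Free Block

An *obstruction* in a block $D$ is a nonempty connected set $C\subseteq D$ such that:

(i) $\partial C$ contains an input;

(ii) no face meeting $C$ contains $\partial C$;

(iii) either $C=D$, or some face contains $\partial C$.

A block with no obstruction is *free*.

In $G$ above, $\{2\}$ is an obstruction, with boundary $\{0,1,3\}$.

**Definition:** Merging

A block $D$ is *mergeable* if it is free and its input set $I$ is nonempty and linked. In that case some block $E$ meets $I$ and has a face containing $I$. *Merging* replaces $D$ and $E$ by the block $D\cup E$, with the faces of both.

The new block has the same inputs as $E$ and can take its place in the order. The operation is analogous to the merging of chain components that produces Frydenberg's largest chain graph (Roverato 2005).

**Theorem 1 (Dynamic Equivalence Theorem).** Starting from the block systems of $G$ and $H$, merge blocks in any order until none is mergeable. Then $G$ and $H$ are dynamically equivalent if and only if:

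(1) the resulting systems give the same partition of $V$; and

(2) each block has the same maximal faces in both systems.

For free blocks the equilibrium laws can be written down. Call a conditional distribution a *Gibbs kernel* of a block if it has the form

$$K(x_D\mid x_I)=\frac{1}{Z(x_I)}\prod_F\psi_F(x_F),\qquad \psi_F>0,$$

where $F$ ranges over the faces.

**Proposition 2.** If all blocks of $G$ are free, then $\mathcal E(G)$ consists of all products of one Gibbs kernel for each block. In particular, for strongly connected $G$ it consists of all positive distributions of the form $\prod_v\psi_v(x_{\mathrm{fa}(v)})$.

### 3.5 CONTRAST WITH THE ACYCLIC CASE: INEQUALITIES

Consider Whittaker's graph $1\to3\rightleftarrows4\leftarrow2$, the basic example of both Spirtes and Richardson. If $X_1$ and $X_2$ are uniform on $\{-1,1\}$, every equilibrium law satisfies

$$\mathbb E\Big[\big(1+4\,\mathbb E[X_1\mid X_3,X_4]\big)^+\big(1+4\,\mathbb E[X_2\mid X_3,X_4]\big)^+\Big]\ge1. \tag{1}$$

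Put $w=(2,3,3)/8$, $a=(-3,-1,3)/4$ and $b=(-3,3,-1)/4$, so that

$$\textstyle\sum_s w_sa_s=\sum_s w_sb_s=\sum_s w_sa_sb_s=0.$$

Let $X_1$ and $X_2$ be independent, let $X_4$ take a single value, and set

$$P(X_3=s\mid x_1,x_2)=w_s(1+a_sx_1)(1+b_sx_2).$$

This distribution lies in $\mathcal M(G)$, but the left side of (1) is zero.

Inequality (1) is an application of the bi-martingales of Aumann and Hart (1986). Related obstructions are known in private two-party computation (Kushilevitz 1992; Basu *et al.* 2022). The general situation is as follows.

**Theorem 2.** $\mathcal E(G)=\mathcal M(G)$ if and only if, for every component $D$:

(1) the block $D$ is free; and

(2) every complete set of the moral graph of $\mathrm{An}(D)$ that meets $D$ is contained in a face of $D$.

The ends of an unshielded imperfect non-conductor are inputs of one component that share no face. So whenever this configuration, Richardson's criterion for feedback, is present, some distributions satisfying the Markov condition are not equilibrium laws.

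## 4. THE EQUIVALENCE ALGORITHM

Freeness is decided by calling the following procedure with $C=D$.

**Test($C$).** If $\partial C$ contains no input, accept. Otherwise look for a face $F$ that meets $C$ and contains $\partial C$. If there is none, reject. If there is one, accept if and only if Test accepts every connected piece of $C\setminus F$.

By Lemma 4 the choice of $F$ does not affect the answer.

**Input:** A directed graph $G$.

**Output:** A list of blocks and faces that identifies its dynamic equivalence class.

A) Form the block system of $G$.

B) While some block is mergeable, merge it.

C) Output the blocks and their maximal faces.

There are always $n$ faces in total. Testing a block $D$ takes at most $|D|$ calls, each costing $O(n^2)$. A merge changes neither the other blocks nor the linked sets (Lemmas 3 and 5), so only the new block needs testing. There are fewer than $n$ merges. The total time, including the comparison of two outputs, is $O(n^4)$.

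The algorithm decides equivalence without describing the laws of blocks that are not free. We leave open a complete list of inequalities for those blocks, and the extension to continuous variables or to distributions with zeros.

## 5. APPENDIX

### 5.1 PROTOCOLS

**Definition:** Protocol, Realizable Kernel

Give each vertex of a block $D$ a *record*, initially empty. A *protocol* is a finite sequence of steps. A step $(F,u)$, where $F$ is a face and $u\in F\cap D$, appends to the record of $u$ a random symbol from a finite alphabet. The law of the symbol is a specified function of $x_{F\cap I}$ and the current records of $F\cap D$. Final records are read as in §2.2.

A kernel $K(x_D\mid x_I)$, not necessarily positive, is *realizable* if for every $\delta>0$ there are a protocol, a reading and a distribution $Q$ such that, for every $x_I$, the law of $(X_D,R_D)$ is within $\delta$ of $K(\cdot\mid x_I)\otimes Q$.

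For a block system $\mathcal G$, let $\mathcal E(\mathcal G)$ be the set of positive distributions that are products of one realizable kernel for each block.

Realizability depends only on the maximal faces, and a limit of realizable kernels is realizable. Because $D$ is connected, a protocol can copy a symbol into every record. Uniform distributions lie in $\mathcal E(\mathcal G)$. We shall often use one further property.

**Appending.** Let $P\in\mathcal E(\mathcal G)$, and let $F\ni u$ be a face of the block of $u$. Give $X_u$ an extra coordinate, drawn from a positive kernel given $x_F$. The new law lies in $\mathcal E(\mathcal G)$: add one step to the protocol, and let later blocks ignore the coordinate.

**Lemma 1.** If $\mathcal G$ is the block system of $G$, then $\mathcal E(G)=\mathcal E(\mathcal G)$.

*Proof.* Let $P\in\mathcal E(\mathcal G)$. Run protocols for the blocks in order, with idle vertices emitting blanks. Each input value is computed from the history of that input, and the errors of the protocols add.

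A step $(\mathrm{fa}(v),v)$ is already a step of a time series. A step $(\mathrm{fa}(v),u)$ with $u\ne v$ is simulated by a one-time pad. Identify its alphabet with a cyclic group, and proceed as follows.

1. The vertex $u$, which is a parent of $v$, emits a uniform symbol $k$.
2. The vertex $v$ draws the required symbol $m$ and emits $c=m+k$.
3. The symbol $c$ is repeated along a directed path from $v$ to $u$.
4. The vertex $u$ emits $m=c-k$.

The symbols $c$ are uniform, independent of one another, and independent of the inputs and the simulated records. Put them in the residuals of the vertices that handle them. This is injective at $u$, because $(c,m)$ determines $k$. Hence $P\in\mathcal E(G)$.

Conversely, let $P\in\mathcal E(G)$. Fix a component $D$, let $U$ be the union of the earlier components, and take a time series with error $\delta$. By averaging, some $r_U$ with $Q(r_U)>0$ satisfies

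$$\sum_{x_U,x_D,r_D}\big|\Pr(x_U,x_D,r_U,r_D)-P(x_U,x_D)Q(r_U,r_D)\big|\le2\delta\,Q(r_U).$$

Since $P$ is positive, for small $\delta$ every $(x_U,r_U)$ has positive probability. The law of $(X_D,R_D)$ given $(x_U,r_U)$ is within $O(\delta)$ of $P(\cdot\mid x_U)\otimes Q(\cdot\mid r_U)$.

With $r_U$ fixed, each history $T_u$ with $u\in U$ is a function of $x_u$. As $U$ and $U\cup D$ are ancestral, the conditional law of $T_D$ is that of a protocol with steps $(\mathrm{fa}(v),v)$ and inputs $x_I$. Letting $\delta\to0$ shows that $P(x_D\mid x_U)$ depends on $x_U$ only through $x_I$ and is realizable. ∎

The pair $(x_u,r_u)$ determines the record of $u$. Grouping the step probabilities of a protocol by face therefore gives

$$\Pr(x_D,r\mid x_I)=\prod_F\kappa_F(x_F,r), \tag{2}$$

where a factor is zero if some pair $(x_u,r_u)$ that it involves corresponds to no record.

Suppose the protocol realizes a positive $K$ with error $\delta$. Call $r$ *good* if $Q(r)>0$ and

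$$\sum_{x_I,x_D}\big|\Pr(x_D,r\mid x_I)-K(x_D\mid x_I)Q(r)\big|\le\sqrt\delta\,Q(r).$$

As $\delta\to0$, Markov's inequality shows that the good values have $Q$-probability $1-o(1)$. Uniformly over them,

$$\Pr(x_D,r\mid x_I)=Q(r)\,K(x_D\mid x_I)\,(1+o(1)). \tag{3}$$

**Lemma 2.** If $K$ is positive and realizable, then $\log K$ is a sum of functions $g_F(x_F)$ over the faces.

*Proof.* By (2) and (3), $\log K$ is a limit of such sums. They form a finite-dimensional vector space, which is closed. ∎

In the constructions below, any variable not mentioned takes a single value. A *sign* is a variable with values $\pm1$. For signs indexed by $W$, put $\chi_W=\prod_{w\in W}x_w$, and let $\langle g\rangle_W$ be the average of $g\chi_W$ over all configurations. This average vanishes if, for some $w\in W$, the function $g$ does not involve $x_w$. A *parity law* on $W$ is a law proportional to $1+\theta\chi_W$, with $0<\theta<1$.

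**Lemma 3.** If $W$ is linked, every parity law on $W$ lies in $\mathcal E(\mathcal G)$. Conversely, suppose that some $P\in\mathcal E(\mathcal G)$ has a parity law on $W\ne\emptyset$ as its margin on an initial segment of blocks. Then $W$ is linked.

*Proof.* If $W$ lies in a face of $D$ and $u\in W\cap D$, start with uniform signs on $W\setminus\{u\}$ and append the sign at $u$.

For the converse, let $D$ be the last block meeting $W$. The margin on the earlier blocks is uniform, so the kernel $K$ of $D$ is a constant multiple of $1+\theta\chi_W$. Thus $\langle\log K\rangle_W\ne0$. By Lemma 2, some face of $D$ contains $W$. ∎

**Definition:** Tour

A *tour* of a connected set $C$ is a sequence $F_1,c_1,\dots,F_k,c_k$ in which every face meeting $C$ occurs, $c_i\in C\cap F_i$, and $c_{i-1}\in F_i$ for $i>1$.

A tour can be chosen to end at any vertex of $C$. Any set $W\subseteq\partial C$ can then be split into disjoint, possibly empty, sets $W_i\subseteq F_i$.

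### 5.2 FREE BLOCKS

**Lemma 4.** For any block and any run of Test, the following are equivalent:

(a) the block is free;

(b) Test accepts;

(c) every Gibbs kernel of the block is realizable.

*Proof.* **(a) implies (b).** If Test($C$) chooses $F$, every connected piece of $C\setminus F$ has its boundary inside $F$. So a set at which Test finds no suitable face is an obstruction.

**(b) implies (c).** Take a Gibbs kernel, scaled so that $\psi_F\le1$. We follow the recursion of Test. When $C$ is reached, the values on $\partial C$ are available, and we must draw from

$$K_C(x_C\mid x_{\partial C})\propto\prod_{F\cap C\ne\emptyset}\psi_F(x_F).$$

If Test chooses a face $F$, that face draws $x_{F\cap C}$ from its margin under $K_C$, one vertex at a time. The pieces of $C\setminus F$ are then conditionally independent, with kernels of the same form.

It remains to treat a set $C$ whose boundary contains no input. Choose a face $F_0\supseteq\partial C$. The previously chosen face will do, or any face if $C=D$. We use a form of sampling with resampling (Rubin 1988).

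For $j=1,\dots,N$, each $u\in C\cup\partial C$ appends a uniform proposal $y_u^j$. Each face $F$ meeting $C$ draws a binary mark, equal to one with probability $\psi_F(y_F^j)$. The marks are copied into every record. Call item $j$ a *candidate* if all its marks are one and $y^j_{\partial C}=x_{\partial C}$.

The face $F_0$ can recognize the candidates. It chooses one, $J$, uniformly, and $J$ is copied into every record. For $u\in C$, set $X_u=y_u^J$. Each vertex adds to its residual the index $J$, the marks, and its own proposals other than the $J$th. The omitted proposal equals $X_u$, so the reading is injective. If there is no candidate, use default summaries and put all the new symbols in the residuals.

Fix $x_{\partial C}=z$. Let $\pi_z>0$ be the probability that an item is a candidate. Let $q$ be the law of a list of $N-1$ independent items, and let $M_z(\ell)$ count the candidates in such a list $\ell$. The probability that $J=j$, that $X_C=x_C$, and that the other items form $\ell$ is

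$$\frac1N\,q(\ell)\,K_C(x_C\mid z)\cdot\frac{N\pi_z}{1+M_z(\ell)}.$$

By the law of large numbers, the last factor tends to one in $q$-probability. So this law is within $o(1)$ of the product of $K_C(\cdot\mid z)$ and a law of $(J,\ell)$ that does not depend on $z$. The new residuals are functions of $(J,\ell)$. Adding the errors over the recursion proves (c).

**(c) implies (a).** Let $C$ be an obstruction, and put $W=\partial C$. Place a sign at each vertex of $W$. Take a tour of $C$, and give $c_i$ a sign coordinate $s_i$ for $1\le i<k$. With $s_0=s_k=1$, define

$$K'(s\mid x_W)=\frac{\prod_{i=1}^k\big(1+\tfrac12s_{i-1}s_i\chi_{W_i}\big)}{2^{k-1}(1+2^{-k}\chi_W)},\qquad K=\mu K',\quad \mu=2^{-|W\cap D|}. \tag{4}$$

Expanding the product shows that $K'$ sums to one over $s$. By (iii), $W$ equals $I$ or lies in a face, so $K$ is a Gibbs kernel. By (ii), no factor of the numerator involves all of $W$. Hence

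$$\langle\log K'\rangle_W=-\gamma,\qquad \gamma=\operatorname{artanh}2^{-k}>0.$$

Suppose $K$ is realizable, and write $x$ for $x_W$. In (2), let $\beta_r(x,s)$ be the product of the factors whose faces meet $C$, and let $\alpha_r(x)$ be the product of the others. Put $h_r(x)=\sum_s\beta_r(x,s)$. For good $r$, (3) gives

$$\alpha_rh_r=\mu\,Q(r)(1+o(1)),\qquad \beta_r=h_rK'(1+o(1)).$$

By (ii), $\langle\log\beta_r\rangle_W=0$. Therefore $\langle\log h_r\rangle_W=\gamma+o(1)$.

By (i), $W$ contains an input. Let $\bar x$ be $x$ with that input's sign reversed, and put $\rho_r(x)=h_r(\bar x)/h_r(x)$. Then $\langle\log\rho_r\rangle_W=-2\gamma+o(1)$. Since $\rho_r(\bar x)=1/\rho_r(x)$, Jensen's inequality gives

$$\operatorname{avg}_x\rho_r(x)=\operatorname{avg}_x\cosh\log\rho_r(x)\ge\cosh2\gamma-o(1). \tag{5}$$

Now use a cut-and-paste argument, as in communication complexity (Bar-Yossef *et al.* 2004). Run the protocol with the faces meeting $C$ receiving the reversed input and the other faces receiving the original one. This is still a random experiment, so for each $x_I$,

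$$\sum_r\sum_{x_{W\cap D}}\alpha_r(x)\,h_r(\bar x)\le1.$$

Keep only the good $r$, and average over the inputs. This yields

$$\sum_{r\text{ good}}Q(r)\operatorname{avg}_x\rho_r(x)\le1+o(1),$$

which contradicts (5). ∎

Proposition 2 follows from Lemmas 1, 2 and 4.

### 5.3 PROOF OF THE DYNAMIC EQUIVALENCE THEOREM

**Lemma 5.** Merging does not change $\mathcal E(\mathcal G)$.

*Proof.* Let $D$, with inputs $I$, be merged with $E$, and let $F_0\supseteq I$ be a face of $E$. The merged block can run protocols for $E$ and $D$ in succession. So no law is lost.

Conversely, let $K$ be a positive realizable kernel of the merged block. No face of $E$ meets $D$. By Lemma 2, the conditional law of $x_D$ given the remaining variables is therefore a Gibbs kernel of $D$. It is realizable by Lemma 4.

We must also realize the margin of $K$ on $E$. Take a protocol for $K$. At any stage, the probability of the records is a product of two factors:

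- The factor from steps using faces of $E$ does not involve the records of $D$.
- The factor from steps using faces of $D$ involves only the records of $D$, the records of $I\cap E$, and $x_{I\setminus E}$.

Sum over the records of $D$. Consider a symbol written into $E$ by a face of $D$. The factorization shows that its conditional law, given the inputs and the preceding records of $E$, depends only on the records of $I\cap E$ and on $x_{I\setminus E}$. Its recipient lies in $I$. Hence $F_0$ can write it.

Keep the steps using faces of $E$, and omit those that write into $D$. This gives a protocol on $E$ whose records have the same law as before. The same readings realize the margin. ∎

**Definition:** Arrow

Write $u\Rightarrow v$ if $u$ is an input of the block of $v$ and some face of that block contains both vertices.

A linked pair either lies in one block or carries an arrow in exactly one direction.

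**Lemma 6.** Suppose $\mathcal E(\mathcal G)=\mathcal E(\mathcal H)$, and $u\Rightarrow v$ holds in $\mathcal G$ but not in $\mathcal H$. Then the block $D$ of $v$ in $\mathcal G$ is mergeable.

*Proof.* By Lemma 3, $\{u,v\}$ is linked in $\mathcal H$. Since $u\Rightarrow v$ fails there, some face of the block of $u$ in $\mathcal H$ contains both vertices. Thus the common model is closed under appending to $X_u$ a coordinate drawn given $x_v$. In $\mathcal G$, this operation sends information from $D$ back to one of its inputs.

Let $I$ be the input set of $D$, which contains $u$. Fix a tour of $D$ ending at $v$.

*The set $I$ is linked.* Start with independent uniform signs on $W=I\setminus\{u\}$, and put $s_0=1$. For $i=1,\dots,k$, append at $c_i$ a sign $s_i$ equal to $s_{i-1}\chi_{W_i}$, reversed with probability $1/4$. Then append at $u$ a copy of $s_k$, also reversed with probability $1/4$.

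The resulting law lies in $\mathcal E(\mathcal G)$. Its margin on the blocks preceding $D$ is a parity law on $I$, with $\theta=2^{-k-1}$. By Lemma 3, $I$ is linked.

*The block $D$ is free.* Let $K$ be a Gibbs kernel of $D$, with $\psi_F\le1$. Put $\varphi_i=\psi_{F_i}$ at the first occurrence of each face in the tour, and $\varphi_i=1$ at later occurrences.

Start with the uniform law on $D\cup I$, and put $s_0=1$. Append at $c_i$ a bit $s_i\in\{0,1\}$ that equals one with probability $s_{i-1}\varphi_i(x_{F_i})$. Finally append at $u$ the bit $s_{k+1}=s_k$. To keep the law positive, flip each bit with probability $\eta$ as it is drawn.

This law lies in $\mathcal E(\mathcal G)$, so its kernel for $D$ is realizable. The kernel remains realizable when the input bit $s_{k+1}$ is fixed at one.

At $\eta=0$, the event $s_{k+1}=1$ has probability $\prod_F\psi_F(x_F)$ given $x$, and it forces every $s_i$ to equal one. So as $\eta\to0$ the kernel tends to $K$ together with constant bits. This limit is realizable, and moving the bits into the residuals realizes $K$. By Lemma 4, $D$ is free. ∎

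*Proof of Theorem 1.* Let $\mathcal G$ and $\mathcal H$ be the systems after all merges. By Lemmas 1 and 5, $\mathcal E(G)=\mathcal E(\mathcal G)$ and $\mathcal E(H)=\mathcal E(\mathcal H)$. If (1) and (2) hold, these models coincide.

Conversely, suppose that they coincide. The two systems have the same linked sets by Lemma 3. No block is mergeable, so they have the same arrows by Lemma 6. The blocks are the connected components of the graph of linked pairs that carry no arrow. This proves (1).

The inputs $I$ of a block $D$ are the tails of the arrows into $D$, so they also agree. Consider a linked set that meets $D$ and lies in $D\cup I$. It meets no later block, and it lies in no face of an earlier block. It therefore lies in a face of $D$. So the maximal faces of $D$ are the maximal linked sets of this kind, which proves (2). ∎

### 5.4 COMPARISON WITH THE MARKOV CONDITION

*Proof of Proposition 1.* By Lemmas 1 and 2, the margin of an equilibrium law on an ancestral set $A$ is a product of functions of $x_{\mathrm{fa}(v)}$, $v\in A$. Now apply (HC).

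Suppose $y$ and $z$ are d-connected given $S$. On a d-connecting path, replace each collider outside $S$ by a detour down a shortest directed path to $S$ and back. On the resulting walk, a visit is a collider exactly when its vertex is in $S$.

Append a new sign for each visit. It is uniform if the visit has no parent on the walk. Otherwise it is the product of its parents' signs, reversed with probability $1/4$. The visits form an oriented path, so the signs can be appended in a suitable order, giving an equilibrium law.

Given $X_S$, the remaining signs have a law proportional to the product of $1\pm\frac12ss'$ over consecutive pairs. The two end signs are therefore correlated. ∎

*Proof of Theorem 2.* Suppose (1) and (2) hold, and let $P\in\mathcal M(G)$. Let $U$ be the union of the components preceding $D$. Applying (HC) to $U\cup D$ gives $P(x_D\mid x_U)=P(x_D\mid x_I)$. Applying (HC) to $\mathrm{An}(D)$ and using (2) shows that this is a Gibbs kernel. By Proposition 2, $P\in\mathcal E(G)$.

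Suppose (2) fails for a set $W$. Then $W$ is not linked, so a parity law on $W$ is not in $\mathcal E(G)$. But an ancestral set either has a uniform margin, or contains $W$ and hence $\mathrm{An}(D)$. By (HC), the law is in $\mathcal M(G)$.

Suppose (1) fails, with obstruction $C$. If $\partial C$ is complete in the moral graph of $\mathrm{An}(D)$, combine the kernel (4) with uniform inputs. The result is in $\mathcal M(G)$ by (HC). It is not in $\mathcal E(G)$, by Lemma 1 and the proof of Lemma 4.

In the remaining case $C=D$, and two inputs $y,z$ share no face. Let $X_y$ and $X_z$ be independent uniform signs, and put $f(p,q)=(1+4p)^+(1+4q)^+$. We claim that every positive realizable kernel satisfies

$$\mathbb E\,f\big(\mathbb E[X_y\mid X_D],\ \mathbb E[X_z\mid X_D]\big)\ge1. \tag{6}$$

At every stage of a protocol, the likelihood of the records is a function of $x_y$ times a function of $x_z$. Let $p_i$ and $q_i$ be the conditional means of the two inputs given all records after $i$ steps. These are martingales, and each step changes at most one of them.

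The function $f$ is convex in each argument separately. So $\mathbb Ef(p_i,q_i)$ never falls below $f(0,0)=1$. By (3), the final means are within $o(1)$ of the means given $X_D$ alone, except on an event of probability $o(1)$. This proves (6), and with it (1) of §3.5.

Choose a path $y,c_1,\dots,c_k,z$ of distinct vertices, with each $c_i\in D$ and consecutive vertices sharing a face. Take $w,a,b$ from §3.5. Let $\Phi$ be a positive stochastic $3\times3$ matrix near the identity, and put $b'=\Phi^{-(k-1)}b$. Give $c_i$ a value $s_i\in\{1,2,3\}$, and set

$$K(s\mid x_y,x_z)=w_{s_1}(1+a_{s_1}x_y)\Big[\prod_{i<k}\Phi(s_i,s_{i+1})\Big](1+b'_{s_k}x_z).$$

This is positive. Summing over $s_2,\dots,s_k$ gives the kernel of §3.5, so $K$ sums to one. Each factor is a function on a face. By (HC), $K$ with uniform inputs therefore lies in $\mathcal M(G)$.

The conditional means in (6) are $a_{s_1}$ and $b'_{s_k}$. As $\Phi$ tends to the identity, the left side of (6) tends to $\sum_sw_sf(a_s,b_s)=0$. So for $\Phi$ near the identity this law is not in $\mathcal E(G)$. ∎
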